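# A Sharp Jitter Threshold for Trajectory-Informed Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-informed zeroth-order optimization fits a Gaussian process to its own past queries and descends the posterior mean, spending no query on derivative estimation. Its convergence guarantee assumes that such a trajectory reveals the derivative. We show that under observation noise it does not. In every dimension and for every smooth nondegenerate prior, an algorithm whose estimated derivative at the $t$-th query is $O(t^{-\gamma})$ with $\gamma>1$ converges to an interior local minimizer with probability zero. This covers the ZoRD algorithm with dynamic virtual updates. The exponent is sharp: after a sufficiently dense initial design, random jitter of size $t^{-\gamma}$ restores convergence with high probability exactly when $0<\gamma\le1$. In particular, jitter of size $1/t$ suffices, although on its own it carries only finite information about the derivative. Our proof also shows that no algorithm can locate an interior minimizer exactly without learning the Hessian there.

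## 1 Introduction

Zeroth-order (ZO) methods usually buy each derivative estimate with extra function queries. Shu et al. (2023) proposed to avoid this cost. Their ZoRD algorithm models the objective as a Gaussian process (GP), reads derivatives off the posterior given the optimization trajectory, and takes virtual gradient steps while the posterior uncertainty is small. They prove convergence to stationarity provided that every query shrinks this uncertainty by a factor $r<1$. With noisy observations, however, the derivative variance is at least of order $1/t$ (Lemma B.1). Hence $r=1$, and their bound does not decide whether ZoRD converges.

This leaves a basic question: *Does the trajectory ever learn the derivative at the point it approaches?* There is a plausible reason to expect so. Noise moves the surrogate's minimizer, the movement spreads out the queries, and the spread acts as a finite difference. We prove that this feedback almost surely fails to deliver a minimizer (Sec. 4.2).

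A second question follows: *How much must the queries be disturbed to repair it?* Perturbations of size $\rho_t$ carry derivative information of order $\sum_t\rho_t^2$, which suggests a threshold at $\rho_t=t^{-1/2}$. We prove that the threshold is $\rho_t=1/t$ (Sec. 4.3).

The closest earlier result is due to Kaji et al. (2026a), who prove almost sure incomplete learning for a scalar action in a two-parameter linear model. We *(a)* treat an unknown function of any number of variables, *(b)* allow arbitrary history-dependent query rules, and *(c)* identify the decay exponent at which perturbations restore learning.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior $\mathcal X^\circ$, and let $f\sim\mathcal{GP}(0,k)$. We assume that $k$ is $C^\infty$ on $\mathbb R^d\times\mathbb R^d$, and that at each $x\in\mathcal X$ the distinct partial derivatives of $f$ of orders $0,1,2$ have a nonsingular covariance matrix. The squared exponential kernel is an example.

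In round $t=0,1,\dots$, an algorithm draws an independent random seed $u_t$, queries $x_t\in\mathcal X$, and observes $y_t=f(x_t)+\zeta_t$. The noises are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and we rescale so that $\sigma=1$. The query is measurable with respect to $\mathcal F_t$, the $\sigma$-field generated by $u_0,\dots,u_t$ and $y_0,\dots,y_{t-1}$. Probabilities are over $f$, the noises and the seeds.

### 2.2 Trajectory-Informed Derivative Estimation

Given $\mathcal F_t$, we have $f\sim\mathcal{GP}(\mu_t,k_t)$. Write $\sigma_t^2(x)=k_t(x,x)$ and $\Sigma_t(x)=\operatorname{Cov}(\nabla f(x)\mid\mathcal F_t)$. The estimate of $\nabla f(x)$ is $\nabla\mu_t(x)$, with uncertainty $\|\Sigma_t(x)\|$. These objects converge as $t\to\infty$ (Lemma B.1), and we mark their limits by the subscript $\infty$.

## 3 ZoRD with Vanishing Jitter

### 3.1 The Algorithm

Fix a learning rate $\eta>0$, a threshold $c_{\rm th}>0$, step limits $V_t$ and jitter sizes $\rho_t\ge0$. Let $\mathcal P_{\mathcal X}$ be the projection onto $\mathcal X$. After $n$ initial queries, round $t\ge n$ proceeds as follows.

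1. Start from $x=x_{t-1}$, or from any chosen point if $t=n$.
2. Apply $x\leftarrow\mathcal P_{\mathcal X}(x-\eta\nabla\mu_t(x))$. Repeat until $\|\Sigma_t(x)\|>c_{\rm th}$ or $V_t$ steps have been taken. Call the result $\bar x_t$.
3. Query $x_t=\mathcal P_{\mathcal X}(\bar x_t+\rho_tu_t)$, with $u_t$ uniform on the unit sphere.

The dynamic virtual updates of Shu et al. (2023, Sec. 3.2) have $\rho_t=0$ and no stated step limit. We allow any limits with $V_t/\log t\to\infty$, including $V_t=\infty$. An infinite loop returns its limit, or its starting point if it has no limit.

### 3.2 The Feedback Loop

The following intuition guides the proofs. Let $m_t$ be a local minimizer of $\mu_t$, with Hessian $H_t$. Put $v_t=\sigma_t^2(m_t)$, $\Sigma_t=\Sigma_t(m_t)$, and
$$b_t=\operatorname{Cov}(\nabla f(m_t),f(m_t)\mid\mathcal F_t).$$
A query at $m_t$ informs the derivative there only through $b_t$. With $\xi_t$ the standardized prediction error,
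$$b_{t+1}\approx(1-v_t)(I-\Sigma_tH_t^{-1}\xi_t)b_t-\rho_t\Sigma_tH_t^{-1}\Sigma_tu_t\,\xi_t .$$

Without jitter the noise is multiplicative. It contracts moments of $b_t$ of order $\alpha<1$, so learning stops. It does not contract the first moment, to which each jitter contributes order $\rho_t$. This is why the threshold is set by $\sum_t\rho_t$.

## 4 Theoretical Analysis

### 4.1 Locating a Minimizer Requires Learning Its Hessian

**Theorem 1** (Learned Curvature). *Consider any algorithm and any $\mathcal F_\infty$-measurable point $Z$. Almost surely on the event $\{Z\in\mathcal X^\circ,\ \nabla f(Z)=0\}$:*

*(a) $\Sigma_\infty(Z)=0$ and $\nabla\mu_\infty(Z)=0$. The matrices $\nabla^2f(Z)$ and $\nabla^2\mu_\infty(Z)$ are invertible and have the same signature.*

*(b) If they are positive definite, then $\nabla^2f(Z)$ has zero variance given $\mathcal F_\infty$, and $\sum_t|x_t-Z|^4=\infty$.*

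Thm. 1 (proof in Appx. B.2) shows that a successful algorithm's surrogate must acquire the true curvature. The next result therefore needs no assumption on that curvature.

### 4.2 Non-Convergence Analysis

**Theorem 2** (Almost Sure Non-Convergence). *For any algorithm and any $\gamma>1$,*
$$\mathbb P\Big(x_t\text{ converges to a local minimizer of }f\text{ in }\mathcal X^\circ,\ \text{ and }\ |\nabla\mu_t(x_t)|=O(t^{-\gamma})\Big)=0 .$$

Thm. 2 (proof in Appx. B.3) says that optimizing the surrogate too accurately prevents optimizing the objective. Besides ZoRD, it covers Bayesian optimization by pure exploitation, which queries a global minimizer of $\mu_t$.

### 4.3 The Sharp Threshold

**Theorem 3** (Non-Summable Jitter Suffices). *Suppose that, after the initial queries, $x_t=\mathcal P_{\mathcal X}(\bar x_t+\rho_tu_t)$, where $\bar x_t\in\mathcal X$ is chosen before the uniform unit vector $u_t$. Let $\rho_t>0$ be deterministic with $\rho_t\to0$ and $\sum_t\rho_t=\infty$. Almost surely on the event*
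$$x_t\to Z\in\mathcal X^\circ,\qquad\nabla^2\mu_\infty(Z)\succ0,\qquad|\nabla\mu_t(\bar x_t)|=o(\rho_t),$$
*the point $Z$ is a local minimizer of $f$.*

Thm. 3 is proved in Appx. B.4. Call a local minimizer $x^*\in\mathcal X^\circ$ *stable* if $\eta\nabla^2f(x^*)\prec2I$. This is automatic under the condition $\eta\le1/L_s$ of Shu et al. (2023), where $L_s$ is the smoothness constant of $f$.

**Corollary 1** (Threshold for ZoRD). *Run the algorithm of Sec. 3.1 with $\rho_t=\rho t^{-\gamma}$, where $\rho\ge0$ and $\gamma>0$.*

*(a) If $\rho=0$ or $\gamma>1$, then for every initial design, $x_t$ converges to a stable local minimizer with probability zero.*

*(b) Take the first $n$ terms of a dense sequence in $\mathcal X$ as the initial design, and start round $n$ at a global minimizer of $\mu_n$. Let $\mathcal E$ be the event that $f$ has a unique global minimizer $x^*$, which is interior and stable. On $\mathcal E$, outside an event whose probability tends to $0$ as $n\to\infty$, the queries converge. Their limit is $x^*$ if $\rho>0$ and $\gamma\le1$. Otherwise it is not a stationary point of $f$.*

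The proof is in Appx. B.5.

**Jitter vs. Finite Differences.** For $1/2<\gamma\le1$, the same jitter around a *fixed* point leaves positive derivative variance forever, by Lemma B.1(d). In this range, learning succeeds because the optimizer amplifies the jitter.

## 5 Conclusion

A noisy trajectory that follows its own surrogate does not converge to an interior minimizer, and $1/t$ is the critical polynomial scale of jitter. These results are asymptotic. They give neither a rate in Thm. 3 nor the size of the final error in Thm. 2. They do not cover a bounded number of virtual steps, or the implementation in the experiments of Shu et al. (2023), which uses Adam, a Matérn kernel and a subset of the trajectory.

## References

- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.
- A. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 2014.
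- T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models, Parts I and II. arXiv:2611.39026 and 2611.39027, 2026a,b.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
- T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Adv. Appl. Math.*, 1982.
- S. Müller, A. von Rohr and S. Trimpe. Local policy search with Bayesian optimization. *NeurIPS*, 2021.
- B. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- Y. Shu, Z. Dai, W. Sng, A. Verma, P. Jaillet and B. K. H. Low. Zeroth-order optimization with trajectory-informed derivative estimation. *ICLR*, 2023.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
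- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- A. von Rohr, C. Vernade and C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
- K. Wu, K. Kim, R. Garnett and J. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.

## Appendix A  Related Work

Greedy least-squares control and pricing can fail with positive probability (Lai and Robbins, 1982; den Boer and Zwart, 2014). The remedy of den Boer and Zwart forces the dispersion of the actions to diverge. Kaji et al. (2026a,b) prove failure with probability one in the scalar linear Gaussian model, for regular smooth rules and for optimal policies. For a one-dimensional quadratic of known curvature, Pearlmutter (2005) derives a $t^{-1/4}$ barrier for unbiased procedures and observes the failure of greedy queries in simulations. Thm. 1(b) gives a pathwise form of that barrier. Local Bayesian optimization obtains convergence through queries chosen for derivative estimation (Müller et al., 2021; Wu et al., 2023; von Rohr et al., 2026). The last of these works also notes that ZoRD's guarantee depends on $r<1$.

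Our proofs borrow several ideas. Fractional moments are classical for random linear recursions (Kesten, 1973). Combining a uniform chance of failure with a zero-one law follows Pemantle (1990). Our information bound uses the log-determinant argument of Srinivas et al. (2010) and a low-rank splitting as in Vakili et al. (2021). The proof of Thm. 3 uses a discrete form of Tanaka's formula.

## Appendix B  Proofs

### B.1 Basic Properties of the Posterior

**Lemma B.1.** *Let $g_t=k_t(\cdot,x_t)/\sqrt{1+\sigma_t^2(x_t)}$. For any algorithm:*

*(a) $\mu_{t+1}=\mu_t+g_t\xi_t$ and $k_{t+1}=k_t-g_t\otimes g_t$, where $\xi_t\sim\mathcal N(0,1)$ is independent of $\mathcal F_t$.*

*(b) For each $j$, $\sum_t\|g_t\|_{C^j(\mathcal X)}^2$ is bounded by a deterministic constant. In particular, $\sigma_t(x_t)\to0$.*

*(c) Almost surely $\mu_t$ and $k_t$ converge in every $C^j$. Given $\mathcal F_\infty$, $f\sim\mathcal{GP}(\mu_\infty,k_\infty)$.*

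*(d) For nonzero $\varphi$ in the reproducing kernel Hilbert space (RKHS) of $k$,*
$$\operatorname{Var}(\partial^\beta f(x)\mid\mathcal F_t)\ge\frac{(\partial^\beta\varphi(x))^2}{\|\varphi\|_k^2+\sum_{s<t}\varphi(x_s)^2}.$$
*Hence $\Sigma_t(x)\succeq cI/(1+t)$ on $\mathcal X$ for some $c>0$. If $x_t\to Z$ and $z_t\to Z$, then $\liminf_t t\sigma_t^2(z_t)\ge1$.*

*Proof.* Part (a) is Gaussian conditioning. It gives $\sum_t(\partial^\beta g_t(x))^2\le\operatorname{Var}\partial^\beta f(x)$. Integrating over a ball containing $\mathcal X$ and applying Sobolev's inequality proves (b), and hence the convergence of $k_t$. The means form a closed $C^j$-valued martingale. Passing to the limit in conditional characteristic functions proves (c).

The denominator in (d) is the squared RKHS norm of $\varphi$ for $k_t$, so the inequality is Cauchy–Schwarz. For its consequences, take $\varphi$ to be the representer of a directional derivative at $x$, and then $\varphi=k(\cdot,Z)$. $\square$

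### B.2 Proof of Theorem 1

Let $q(x)$ be the density of $\nabla f(x)$ at $0$. Let $\mathbb P^x$ be the law obtained by conditioning the prior on $\nabla f(x)=0$ and running the same query rule.

**Lemma B.2** (Kac–Rice; Azaïs and Wschebor, 2009, Thms. 6.2 and 6.4, Prop. 6.5). *Almost surely all critical points of $f$ in $\mathcal X^\circ$ are nondegenerate. For measurable $F\ge0$,*
$$\mathbb E\sum_{x\in\mathcal X^\circ:\,\nabla f(x)=0}F(x,f)=\int_{\mathcal X^\circ}q(x)\,\mathbb E^x\big[|\det\nabla^2f(x)|\,F(x,f)\big]\,dx .$$

The cited formula has bounded continuous weights. It extends as stated because both sides define finite measures. By independence, $F$ may also depend on the seeds and noises.

**First Part.** Let $D=(u_t,y_t)_{t\ge0}$. Given $D$, the vector $\nabla f(Z)$ is Gaussian. So, up to a null set, the event in Thm. 1 equals
$$A=\{Z\in\mathcal X^\circ,\ \nabla\mu_\infty(Z)=0,\ \Sigma_\infty(Z)=0\},$$
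which is determined by $D$.

Let $N_D$ be the law of $\nabla^2f(Z)$ given $D$. Let $N_D^x$ be the law of $\nabla^2f(x)$ given $D$ under $\mathbb P^x$. Both are Gaussian, since Lemma B.1(c) does not use nondegeneracy. The posterior formulas give a version of $N_D^x$ that is jointly measurable in $(x,D)$.

Apply Lemma B.2 to $F=\mathbf 1\{Z(D)=x\}\,\phi(D,\nabla^2f(x))$ for arbitrary $\phi\ge0$, and condition on $D$ on each side. This gives
$$\mathbf 1_A\,\mathbb P(dD)\,N_D(dM)=\pi(dD)\,|\det M|\,N_D^{Z(D)}(dM),$$
where $\pi(dD)=\int q(x)\,\mathbb P^x(Z=x,\,dD)\,dx$ is a finite measure. By uniqueness of disintegration, for almost every $D\in A$, the law $N_D$ has density proportional to $|\det M|$ with respect to $N_D^{Z(D)}$.

If one finite-dimensional Gaussian law is absolutely continuous with respect to another, they have the same affine support, and the density has a positive continuous version there. Thus $\det M$ never vanishes on the support of $N_D$, and the signature is constant on it. The support contains $\nabla^2\mu_\infty(Z)$ and, almost surely, $\nabla^2f(Z)$. This proves (a).

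**Second Part.** The positive definite cone contains no line, so in case (b) the support is a single point. By nondegeneracy, the RKHS contains $\varphi$ with $\varphi(Z)=0$, $\nabla\varphi(Z)=0$ and $\partial_1^2\varphi(Z)=1$. Since $\varphi(x)^2\le C|x-Z|^4$, Lemma B.1(d) forces $\sum_t|x_t-Z|^4=\infty$. $\square$

### B.3 Proof of Theorem 2

We first show that a small $b_t$ stops learning with probability at least $1/2$. We then show that such a state can be reached with probability bounded below, unless the queries converge faster than Thm. 1 permits.

**Preparation.** By decreasing $\gamma$, we may assume $1<\gamma\le5/4$ and replace $O(t^{-\gamma})$ by $o(t^{-\gamma})$.

Fix $K$ and a small $h>0$. A *chart* consists of a linear change of coordinates, with norm and inverse norm at most $K$, and a closed ball $B\subset\mathcal X^\circ$ of radius at most $h$ in the new coordinates. Working in a chart, call time $t$ *good* if:

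- $t\ge1/h$, $\|\mu_t\|_{C^4(B)}\le K$, $\|\nabla^2\mu_t-I\|\le h$ on $B$, and $\mu_t$ has a critical point $m_t\in B$;
- all derivatives of $f$ of orders $0,1,2$ have posterior standard deviation at most $h$ on $B$;
- $x_t\in B$, $|x_t-m_t|\le t^{-\gamma}$, and $t\sigma_t^2(m_t)\ge0.99$.

At good times define $H_t,v_t,\Sigma_t,b_t$ as in Sec. 3.2, and put
$$\varepsilon_t=\operatorname{tr}\Sigma_t,\qquad p_t=\nabla g_t(m_t),\qquad \nu_t=\varepsilon_tt^{-\gamma}.$$
At all times put $a_t=\|g_t\|_{C^2(B)}$. Let $\mathcal S_t$ be the event that all $s\ge t$ are good and $\varepsilon_s\to0$.

On the event in Thm. 2, Thm. 1 and Lemma B.1 show that $f$, $\nabla f$ and $\nabla^2f\succ0$ have zero limiting variance at the limit point. Hence there is an integer $K$ such that, for every $h$, some $\mathcal S_t$ occurs in a chart with rational parameters, with $m_s$ converging to the same point. By countability, it suffices to fix $K$, one sufficiently small $h$, and one chart. Constants in $C$ and $\lesssim$ do not depend on $h$, the chart, the algorithm or its history.

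We repeatedly use Cauchy–Schwarz for posterior covariances, the triangle inequality for posterior standard deviations, and the decrease of posterior variances in time. With Lemma B.1, these give at good times
$$\begin{gathered}
t^{-1}\lesssim v_t,\varepsilon_t\lesssim h^2,\qquad a_t\lesssim h\sqrt{v_t},\qquad |b_t|+|p_t|\lesssim\sqrt{\varepsilon_tv_t},\qquad \sum_{s\ge t}a_s^2\lesssim h^2,\\
g_t(m_t)=v_t(1+O(h)),\qquad p_t=\vartheta_tb_t+O(\nu_t),\qquad 1-Cv_t\le\vartheta_t\le1 .
\end{gathered}\tag{1}$$
Here $\vartheta_t=(1+\sigma_t^2(x_t))^{-1/2}$, and we used that $f(x_t)-f(m_t)$ has posterior standard deviation $O(\sqrt{\varepsilon_t}\,t^{-\gamma})$. To bound the sum, telescope the variances at the center of $B$ and use Lemma B.1(b) with $j=3$.

Write $[A]$ for an $\mathcal F_t$-measurable term of norm at most $CA$. Write $\tilde O(A)$ for a term of norm at most $CA(1+|\xi_t|)^C$.

**Lemma B.3** (One Step). *If $t$ and $t+1$ are good, then, omitting the subscript $t$ on the right,*
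$$\begin{aligned}
m_{t+1}&=m-H^{-1}p\,\xi+\tilde O(a|p|),\\
H_{t+1}&=H+[h\sqrt v]\,\xi+\tilde O(hv),\\
\Sigma_{t+1}&=\Sigma-pp^\top+[h\sqrt\varepsilon|p|]\,\xi+\tilde O(h|p|^2+\varepsilon a^2),\\
b_{t+1}&=(1-v)(I-\Sigma H^{-1}\xi)b+\big[h\sqrt v|b|+(\varepsilon+\sqrt v)\nu\big]\xi+\tilde O\big((\varepsilon\sqrt v+v)(h|b|+\nu)\big).
\end{aligned}$$

*Proof.* Let $\Delta=m_{t+1}-m$. Since $\nabla\mu_{t+1}(m)=p\xi$, strong convexity gives $|\Delta|\le2|p\xi|$. Expanding $\nabla\mu_{t+1}(m+\Delta)=0$ gives $H\Delta+p\xi=O(|\Delta|^2+a|\Delta||\xi|)$, which is the first line. The second follows by expanding $\nabla^2\mu_t+\xi\nabla^2g_t$ and using $\|\nabla^3g_t\|\lesssim\sqrt v$.

At $m+\Delta$, we have $g_t=v(1+\tilde O(h))$ and $\nabla g_t=p+\tilde O(h|p|)$. Now $\Sigma_{t+1}$ is the value there of $\Sigma_t(\cdot)-\nabla g_t\nabla g_t^\top$. The function $\Sigma_t(\cdot)$ has first derivative $O(h\sqrt\varepsilon)$ at $m$ and second derivative $O(h)$ on $B$. This proves the third line.

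Finally, $b_{t+1}$ is the value at $m+\Delta$ of $\frac12\nabla\sigma_t^2-g_t\nabla g_t$. We have $\frac12\nabla^2\sigma_t^2(m)=\Sigma+O(h\sqrt v)$, and $\nabla^3\sigma_t^2=\tilde O(\sqrt v+h\sqrt\varepsilon)$ on the segment from $m$ to $m+\Delta$. So
$$b_{t+1}=b+(\Sigma+[h\sqrt v])\Delta-vp+\tilde O\big((\sqrt v+h\sqrt\varepsilon)|p|^2+hv|p|\big).$$
Substituting the first line and (1) completes the proof. $\square$

From now on, we condition on $\mathcal F_{t_0}$ for a good time $t_0$, and set $\varepsilon=\varepsilon_{t_0}$ and $N=\lceil\varepsilon^{-2}\rceil$. Let $\tau\ge t_0$ be a stopping time such that each $s\in[t_0,\tau)$ is good and has $\varepsilon_s\le2\varepsilon$. Call $s$ *live* if $t_0\le s\le\tau$ and $s$ is good.

Put $R^2=\mathbb E\sum_{t_0\le s<\tau}|p_s|^2$. Sum Lemma B.3, using Doob's inequality for the martingale terms and (1) for the remainders:
$$\mathbb E\sup_{s\text{ live}}|m_s-m_{t_0}|\lesssim R,\qquad
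\mathbb E\sup_{s\text{ live}}\Big\|\Sigma_s-\Sigma_{t_0}+\sum_{t_0\le i<s}p_ip_i^\top\Big\|\lesssim h(R^2+\varepsilon).\tag{2}$$

**First Part.** We show that learning can stop permanently.

**Lemma B.4** (Freezing). *For each $K_1$ there is $\delta>0$ with the following property. If $h\le\delta$, $t_0$ is good, $v_{t_0}\le K_1\varepsilon^2$ and $|b_{t_0}|^2\le\delta\varepsilon^3$, then $\mathbb P(\mathcal S_{t_0}\mid\mathcal F_{t_0})\le1/2$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. All $o(1)$ terms refer to this sequence, and constants may depend on $K_1$. Passing to a subsequence, $\Sigma_{t_0}/\varepsilon\to\Sigma_*$. Let $\Pi$ be the orthogonal projector onto $\ker\Sigma_*$. Rescale by
$$\hat m=m/\sqrt\varepsilon,\qquad\hat\Sigma=\Sigma/\varepsilon,\qquad\hat b=b/\varepsilon^{3/2},\qquad\hat p=p/\varepsilon^{3/2},\qquad\hat v=v/\varepsilon^2 .$$
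A constant $\varrho\le1/(2d)$, depending on $\Sigma_*$, will be chosen below. Let $\tau$ be the first $s\ge t_0$ that is not good or violates one of
$$|\hat m_s-\hat m_{t_0}|\le1,\qquad\|\hat\Sigma_s-\hat\Sigma_{t_0}\|\le\varrho,\qquad|\hat b_s|\le\varrho.\tag{3}$$

*Step 1: deterministic bounds.* At points of $B$ within $O(\sqrt\varepsilon)$ of $m_{t_0}$, the posterior standard deviations of $f$ and $\nabla f$ are $O(\varepsilon)$ and $O(\sqrt\varepsilon)$. That of $\Pi\nabla f$ is $o(\sqrt\varepsilon)$. So at good times satisfying the first condition of (3),
$$\hat v_s\lesssim1,\qquad|\Pi\hat b_s|^2\le o(1)\,\hat v_s.\tag{4}$$
For $s<\tau$ we also have $|p_s-\nabla g_s(m_{t_0})|\lesssim a_s\sqrt\varepsilon$. Telescoping the covariance at $m_{t_0}$ gives
$$\sum_{t_0\le s<\tau}|p_s|^2\lesssim\varepsilon,\qquad\sum_{t_0\le s<\tau}|\Pi p_s|^2=o(\varepsilon).\tag{5}$$

*Step 2: linearization on blocks.* Let $t_n=t_0+nN$. Sums over $n$ run over those $n$ with $t_n<\tau$. Define
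$$S_n=H_{t_n}^{-1/2}\hat\Sigma_{t_n}H_{t_n}^{-1/2},\qquad z_n=H_{t_n}^{-1/2}\hat b_{t_n},\qquad\bar v_n=\hat v_{t_n},\qquad w_n=t_n^{-\gamma}/\sqrt\varepsilon .$$
Fix $\alpha<1$ with $\alpha>16/17$ and $\alpha\gamma>1$. Since $t_0\gtrsim1/\varepsilon$ and $t_n\ge n/\varepsilon^2$, we have $\sum_nw_n^\alpha=o(1)$. By (1), $\beta_n:=|z_n|+w_n\lesssim\sqrt{\bar v_n}$.

In this step, $\|\cdot\|_q$ is the $L^q$ norm given $\mathcal F_{t_n}$, and maxima are over live $s\in[t_n,t_{n+1}]$. Within the block, the last line of Lemma B.3 becomes
$$\hat b_{s+1}=(1-v_s)(I-\varepsilon\hat\Sigma_sH_s^{-1}\xi_s)\hat b_s+\varepsilon\big[h\sqrt{\hat v_s}|\hat b_s|+w_n\big]\xi_s+\varepsilon^2\tilde O\big(h\sqrt{\hat v_s}|\hat b_s|+w_n\big).\tag{6}$$
The increment of $\hat m_s$ is $\varepsilon[|\hat p_s|]\xi_s+\varepsilon^2\tilde O(|\hat p_s|)$. As $N\varepsilon^2\le2$, the Burkholder and Gronwall inequalities give, for each fixed $q\ge2$,
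$$\big\|\max_s\big(|\hat b_s|+|\hat m_s-\hat m_{t_n}|\big)\big\|_q\lesssim\beta_n .$$
For $s<\tau$, we have $\sqrt{\hat v_s}\le\sqrt{\bar v_n}+C|\hat m_s-\hat m_{t_n}|$. The middle two lines of Lemma B.3 then give
$$\big\|\max_s\big(\|H_s-H_{t_n}\|+\|\hat\Sigma_s-\hat\Sigma_{t_n}\|\big)\big\|_q\lesssim\beta_n^2+h\sqrt{\bar v_n}.\tag{7}$$

Let $G_s=\prod_{t_n\le i<s}(I-\varepsilon S_n\xi_i)$ and $\omega_s=\prod_{t_n\le i<s}(1-v_i)\in[0,1]$. Subtract from (6) the same recursion with $\hat\Sigma H^{-1}$ frozen at $t_n$ and no error terms. The Hölder, Burkholder and Gronwall inequalities yield
$$\big\|\max_s|H_{t_n}^{-1/2}\hat b_s-\omega_sG_sz_n|\big\|_2\lesssim e_n:=|z_n|^3+h\sqrt{\bar v_n}\,|z_n|+w_n.\tag{8}$$

*Step 3: summability of the variances.* We claim that, for each fixed $q>1$,
$$\mathbb E\sum_n\bar v_n^{\,q}\lesssim1.\tag{9}$$
For a block completed by time $\tau$, let $I_n=\sum_{t_n\le s<t_{n+1}}\sigma_s^2(x_s)$. Take any $j$ such blocks, and let $\mathbf K$ be the Gram matrix of $k_{t_0}$ at their queries. Discarding the other observations after $t_0$ only increases variances. So the sum of these $I_n$ is at most $C\log\det(I+\mathbf K)$.

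Cover the queries by $O(M^d)$ cubes of side $\sqrt\varepsilon/M$. On each cube, split the centered process into its Taylor polynomial of degree $\ell-1\ge1$ and a remainder. The polynomial part has a Gram matrix of rank $O_\ell(M^d)$ and trace $O_\ell(j)$. The remainder has variance $O_\ell(\varepsilon^2M^{-2\ell})$ at each query. Hence
$$\log\det(I+\mathbf K)\lesssim_\ell M^d\log(2+j)+jM^{-2\ell}.$$
Take $M=\lceil j^{1/(2\ell)}\rceil$ with $\ell$ large. For any $\kappa>0$, the $j$-th largest $I_n$ is then $O_\kappa(j^{\kappa-1})$. Thus $\sum_nI_n^q\lesssim1$.

Let $J_n$ be the maximum of $|\hat m_s-\hat m_{t_n}|$ over the live times of block $n$. If $t_{n+1}<\tau$, then $J_n\le2$, and comparing $m_{t_{n+1}}$ with each query of the block gives $\bar v_{n+1}\lesssim I_n+J_n^2+w_n^2$. Doob's inequality and Cauchy–Schwarz, applied to the increments of $\hat m$ in each block, give $\mathbb E\sum_nJ_n^2\lesssim R^2/\varepsilon$. This is bounded by (5), which proves (9).

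*Step 4: a Lyapunov function.* Choose $\chi>1$ with $\chi^2<2-\alpha$, and a tent function $\psi\ge0$ supported on $[1,\chi]$. For $0\preceq S\preceq3I$, put
$$\Phi(S,z)=\int_0^3|\psi(S/\theta)z|^\alpha\,d\theta .$$
A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, and $\int_0^3\theta^{-\alpha}d\theta<\infty$. Therefore
$$|\Phi(S',z')-\Phi(S,z)|\lesssim\big(|z'-z|+\|S'-S\|\,|z'|\big)^\alpha.\tag{10}$$

Let $y$ be a unit vector in the spectral subspace of $S$ for $[\theta,\chi\theta]$. Taylor's formula gives, for some $c>0$,
$$\mathbb E|(I-\varepsilon S\xi)y|^\alpha\le1+\tfrac\alpha2\varepsilon^2\big(|Sy|^2-(2-\alpha)(y^\top Sy)^2\big)+C\varepsilon^3\theta^3\le1-c\,\varepsilon^2\theta^2 .$$
This subspace is invariant, so $N$ steps contract the $\alpha$-th moment by a factor at most $1-c'\theta^2$. If $z^{(\lambda)}$ is the component of $z$ with eigenvalue $\lambda$, then, since $4\alpha>3$,
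$$\int_0^3\theta^2|\psi(S/\theta)z|^\alpha d\theta\gtrsim\max_\lambda\lambda^3|z^{(\lambda)}|^\alpha\gtrsim|S^4z|^\alpha .$$
Set $\Phi_n=\Phi(S_n,z_n)$ if $t_n<\tau$, and $\Phi_n=0$ otherwise. Combining the contraction with (7), (8), (10) and $\omega_s\le1$, we obtain on $\{t_n<\tau\}$
$$\mathbb E[\Phi_{n+1}\mid\mathcal F_{t_n}]\le\Phi_n-c\,|S_n^4z_n|^\alpha+Ce_n^\alpha.\tag{11}$$
These constants $c,C>0$ do not depend on $\varrho$.

*Step 5: absorbing the errors.* Cauchy–Schwarz gives $(y^\top z_n)^2\le\bar v_n\,y^\top S_ny$ for all $y$. Splitting the spectrum of $S_n$ at $\bar v_n^{1/8}$, we get
$$\sqrt{\bar v_n}\,|z_n|\le|S_n^4z_n|+\bar v_n^{17/16}.$$
The map $y\mapsto|\Pi y|+|\Sigma_*^4y|$ is a norm. So for small $\varrho$, and far enough along the sequence,
$$|y|\le C_*\big(|\Pi y|+|S_n^4H_{t_n}^{-1/2}y|\big),\tag{12}$$
where $C_*$ depends only on $\Sigma_*$. Apply this to $y=\hat b_{t_n}$ to bound $|z_n|^3$, using (3) and (4). Altogether,
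$$e_n\le\big(CC_*^3\varrho^2+o(1)\big)|S_n^4z_n|+o(1)\,\bar v_n^{17/16}+w_n .$$

Fix $\varrho$ so small that the first term is absorbed by half of the negative term in (11). We have $\Phi_0=o(1)$, and (9) applies with $q=17\alpha/16$. Summing (11) therefore gives
$$\mathbb E\sum_n\big(|S_n^4z_n|^\alpha+e_n^\alpha\big)=o(1).$$
The terms are uniformly bounded, so the same holds with exponent $2$.

Let $Y_n$ be the maximum of $|S_n^4H_{t_n}^{-1/2}\hat b_s|$ over the live times of block $n$. Since $S_n$ commutes with $G_s$, (8) and Doob's inequality give $\mathbb E\sum_nY_n^2=o(1)$. By (1) and (12), $|\hat p_s|\le CC_*(|\Pi\hat p_s|+Y_n+w_n)$ for $s<\tau$ in block $n$. With (5), this gives $R^2=o(\varepsilon)$.

By (2), with probability $1-o(1)$ the first two conditions of (3) hold at every live time. By (4) and (12), so does the third. Hence $\mathbb P(\mathcal S_{t_0},\,\tau<\infty)=o(1)$. If $\tau=\infty$, then $\varepsilon_s\ge\varepsilon/2$ for all $s\ge t_0$, and $\mathcal S_{t_0}$ fails. So $\mathbb P(\mathcal S_{t_0})=o(1)$, a contradiction. $\square$

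**Second Part.** We next steer the process into the situation of Lemma B.4.

**Lemma B.5** (Reaching a Frozen State). *There are $h_0,c_0>0$ with the following property. If $h\le h_0$, $t_0$ is good and $t_0|b_{t_0}|^2\le0.6\,\varepsilon$, then $\mathbb P(\mathcal S_{t_0}\mid\mathcal F_{t_0})\le1-c_0$.*

*Proof.* Let $T=t_0+\Lambda N$. We choose the integer $\Lambda$ first and $h_0$ afterwards. Let $\tau$ be the first $s\ge t_0$ that is not good, has $\varepsilon_s>2\varepsilon$, or equals $T$. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\sum_{t_0\le s<T}(2\varepsilon\xi_s-2\varepsilon^2).$$
Under $\mathbb Q$ these $\xi_s$ are $\mathcal N(2\varepsilon,1)$. Cauchy–Schwarz gives $\mathbb P(E)\ge e^{-8\Lambda}\mathbb Q(E)^2$ for every event $E$.

For $s<\tau$ we have $0\preceq\Sigma_s\preceq2\varepsilon I$, so
$$\mathbb E_{\mathbb Q}\big[|(I-\Sigma_s\xi_s)b_s|^2\mid\mathcal F_s\big]=|b_s|^2-4\varepsilon\,b_s^\top\Sigma_sb_s+(1+4\varepsilon^2)|\Sigma_sb_s|^2\le|b_s|^2 .$$
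Replacing $H_s^{-1}$ by $I$ in Lemma B.3 adds a term $[h\varepsilon|b_s|]\xi_s$. The error terms then add at most $C(\varepsilon^2+v_s)(h|b_s|^2+\nu_s^2/h)$ to the second moment of $b_{s+1}$. Put $W_s=\mathbb E_{\mathbb Q}[|b_s|^2;\,s\text{ live}]$. Since $v_s\ge0.99/s$,
$$W_{s+1}\le(1-1.9/s+Ch\varepsilon^2)W_s+C\varepsilon^2s^{-2\gamma}.$$
Iterating, and using $\gamma\le5/4$,
$$W_s\le e^{Ch\Lambda}\Big(\frac{0.6\,\varepsilon}{t_0}\Big(\frac{t_0}{s}\Big)^{1.9}+C\varepsilon^2s^{1-2\gamma}\Big).$$
For small $h$, this and (1) give $\mathbb E_{\mathbb Q}\sum_{t_0\le s<\tau}|p_s|^2\le0.7\varepsilon$ and $W_T\lesssim\varepsilon/T\le\varepsilon^3/\Lambda$.

The bounds (2) hold under $\mathbb Q$ with an extra factor $C\sqrt\Lambda$, by Cauchy–Schwarz for the added drift. Over the last $N$ rounds alone, the extra factor is a constant. Markov's inequality gives $\sum_{t_0\le s<\tau}|p_s|^2\le0.8\varepsilon$ with $\mathbb Q$-probability at least $1/8$.

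Apply Markov's inequality to the remaining bounds as well. We obtain $C_1$, independent of $\Lambda$, such that for small $h$ the following event $E\in\mathcal F_T$ has $\mathbb Q(E)\ge1/10$: either some time in $[t_0,T]$ is not good, or
$$\varepsilon/10\le\varepsilon_T\le2\varepsilon,\qquad|b_T|^2\le C_1\varepsilon^3/\Lambda,\qquad\max_{T-N\le s\le T}|m_s-m_T|\le C_1\sqrt\varepsilon .$$

In the second case, compare $f(m_T)$ with the average of the last $N$ observations. The averaged noise has posterior standard deviation at most $N^{-1/2}\le\varepsilon$. Each $f(x_s)-f(m_T)$ has posterior standard deviation $O(\varepsilon)$. So $v_T\le K_1\varepsilon_T^2$, with $K_1$ independent of $\Lambda$.

Take $\delta$ from Lemma B.4, then $\Lambda\ge10^3C_1/\delta$, and then $h_0\le\delta$ small enough for the estimates above. On $E$ we have $\mathbb P(\mathcal S_{t_0}\mid\mathcal F_T)\le1/2$. The lemma follows with $c_0=e^{-8\Lambda}/200$. $\square$

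**Proof of Theorem 2.** Fix $t_*$. By Lévy's zero-one law, $\mathbb P(\mathcal S_{t_*}\mid\mathcal F_t)\to1$ almost surely on $\mathcal S_{t_*}$. Since $\mathcal S_{t_*}\subset\mathcal S_t$ for $t\ge t_*$, Lemma B.5 implies that $t|b_t|^2>0.6\,\varepsilon_t$ for all large $t$ on this event.

At a good time satisfying this inequality, (1) and Lemma B.3 give, for small $h$,
$$\mathbb E[\varepsilon_{t+1};\,t+1\text{ good}\mid\mathcal F_t]\le(1-0.55/t+Ca_t^2)\,\varepsilon_t .$$
Start at any deterministic time, divide $\varepsilon_t$ by the product of these factors, and kill the process when goodness or the inequality fails. The result is a nonnegative supermartingale, so it is almost surely bounded. Since $\sum_ta_t^2<\infty$, we get $\varepsilon_t=O(t^{-0.55})$ on $\mathcal S_{t_*}$.

At good times, $\nabla f(m_t)\sim\mathcal N(0,\Sigma_t)$ given $\mathcal F_t$. By Borel–Cantelli, $|\nabla f(m_t)|\le\sqrt{\varepsilon_t}\log t$ eventually. On the event in Thm. 2, $m_t$ converges to a nondegenerate minimizer $x^*$, so $|x_t-x^*|=O(t^{-0.27})$. Then $\sum_t|x_t-x^*|^4<\infty$, which has probability zero on this event by Thm. 1(b). $\square$

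### B.4 Proof of Theorem 3

**Preparation.** On the stated event, $\nabla\mu_\infty(Z)=0$. By Thm. 1(a), it suffices to show $\Sigma_\infty(Z)=0$. We work on the part of the event where $\Sigma_\infty(Z)\ne0$.

For large $t$, $\mu_t$ has a unique critical point $m_t$ in a small rational ball around $Z$. Moreover $m_t\to Z$ and $|\bar x_t-m_t|=o(\rho_t)$. Define $H_t,b_t,\Sigma_t,p_t$ as before, and now let $a_t=\|g_t\|_{C^3(\mathcal X)}$. Since $\sigma_\infty(Z)=0$, we have $b_t\to0$ and
$$M_t:=\tfrac12\nabla^2\sigma_t^2(m_t)\,H_t^{-1}\ \longrightarrow\ M:=\Sigma_\infty(Z)\,\nabla^2\mu_\infty(Z)^{-1}.$$

The matrix $M$ is similar to a nonzero positive semidefinite matrix. Choose a rational circle in the open right half-plane, centered on the real axis, that encloses its nonzero eigenvalues. Let $\Pi_t$ be the spectral projector of $M_t$ for this circle. It depends smoothly on $M_t$ near $M$. Put
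$$z_t=\Pi_tb_t,\qquad Y_t=-\Pi_tM_tp_t .$$
By countability, we may fix the ball, the circle and an eventual bound on $\|\Pi_tM_t\|$. We set these variables to zero whenever they are undefined or the bound fails, so they are adapted.

Let $\mathbb E_t^-$ denote conditional expectation just before $u_t$ is drawn. For large $t$ the projection onto $\mathcal X$ is inactive, and uniformly in $u_t$,
$$p_t=\vartheta_t\big(b_t+\rho_t\Sigma_tu_t+o(\rho_t)\big),\qquad\vartheta_t\to1.\tag{13}$$
Thus $\mathbb E_t^-|p_t|^2\gtrsim|b_t|^2+\rho_t^2$, where constants may now depend on the sample path. Lemma B.1(b) gives $\sum_t\mathbb E_t^-|p_t|^2<\infty$ almost surely. So $\sum_t|b_t|^2<\infty$.

**Proof.** Taylor expansion, as in Lemma B.3, gives $b_{t+1}=b_t-M_tp_t\xi_t+\tilde O(a_t^2)$ and $\Pi_{t+1}=\Pi_t+\tilde O(a_t)$. Therefore
$$z_{t+1}=z_t+Y_t\xi_t+\tilde O(a_t^2+|b_t|^2).$$
The remainders are absolutely summable, because the conditional means of $(a_t^2+|b_t|^2)(1+|\xi_t|)^C$ are summable. Define
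$$\Gamma_t=\mathbb E\big[|z_t+Y_t\xi_t|\ \big|\ \mathcal F_t\big]-|z_t|\ \ge0 .$$
Then $|z_{t+1}|-|z_t|$ is the sum of $\Gamma_t$, a summable term, and a martingale difference of conditional variance at most $|Y_t|^2$. Since $\sum_t|Y_t|^2$ is bounded and $z_t\to0$, we get $\sum_t\Gamma_t<\infty$. The $\Gamma_t$ are uniformly bounded, so the conditional Borel–Cantelli lemma gives
$$\sum_t\mathbb E_t^-\Gamma_t<\infty.\tag{14}$$

For large $t$, we have $|\Pi_tM_tb_t|=|M_tz_t|\gtrsim|z_t|$. Also $\Pi_tM_t\Sigma_t\to M\Sigma_\infty(Z)\ne0$. By (13) and the symmetry of $u_t$, there is $c_1>0$ with
$$\mathbb E_t^-|Y_t|\ge c_1(|z_t|+\rho_t).$$

For $Y\ne0$, the convex function $s\mapsto|z+sY|$ is not affine, so $\mathbb E|z+Y\xi|>|z|$. Homogeneity and compactness of $\{|Y|=1,\ |z|\le1/c_1\}$ give $c_2>0$ such that $\Gamma_t\ge c_2(|Y_t|-c_1|z_t|)$. Hence $\mathbb E_t^-\Gamma_t\ge c_1c_2\rho_t$ for large $t$. This contradicts (14), since $\sum_t\rho_t=\infty$. $\square$

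### B.5 Proof of Corollary 1

*(a)* Suppose $x_t$ converges to a stable local minimizer $x^*$. By Thm. 1, $\Sigma_\infty(x^*)=0$, $\nabla\mu_\infty(x^*)=0$ and $0\prec\eta\nabla^2\mu_\infty(x^*)\prec2I$. So there is a ball around $x^*$ on which, for all large $t$, the uncertainty test passes and $x\mapsto x-\eta\nabla\mu_t(x)$ is a uniform contraction into the ball.

All $V_t$ steps are then taken, and $|\nabla\mu_t(\bar x_t)|$ decays faster than every power of $t$. Thus $|\nabla\mu_t(x_t)|=O(t^{-\gamma'})$ for some $\gamma'>1$, and Thm. 2 applies.

*(b)* Querying the entire dense sequence gives $k_\infty=0$ on $\mathcal X$, by Lemma B.1(b). Hence $\Sigma_n\to0$ uniformly and $\mathbb E\|\mu_n-f\|_{C^2}\to0$. For the algorithm with $n$ initial queries, $\mu_t-\mu_n=\mathbb E[f-\mu_n\mid\mathcal F_t]$ for $t\ge n$. Doob's inequality gives
$$\sup_{t\ge n}\|\mu_t-f\|_{C^2}\to0\quad\text{in probability as }n\to\infty .$$

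On $\mathcal E$, we have $\nabla^2f(x^*)\succ0$ almost surely by Lemma B.2. So there are a ball $B$ centered at $x^*$ and a $C^2$-neighborhood of $f$, both depending only on $f$, with two properties. Every function in the neighborhood is uniformly strongly convex on $B$ and has its global minimizer there. Its gradient step is a uniform contraction of $B$ into a fixed smaller concentric ball.

Outside an event of probability $o(1)$, all $\mu_t$ with $t\ge n$ lie in this neighborhood, the uncertainty test always passes, and the jitter is too small to leave $B$. The queries then converge to the unique critical point $Z$ of $\mu_\infty$ in $B$. Moreover $\nabla^2\mu_\infty(Z)\succ0$, and $|\nabla\mu_t(\bar x_t)|$ decays faster than every power of $t$.

The only critical point of $f$ in $B$ is $x^*$. If $\rho>0$ and $\gamma\le1$, Thm. 3 gives $Z=x^*$. Otherwise part (a) gives $Z\ne x^*$, so $\nabla f(Z)\ne0$. $\square$
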